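\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\Us}{U_\Box}
\newcommand{\Uc}{U_{::}}
\newcommand{\xin}{\mathbf x_0}
\newcommand{\xout}{\mathbf x_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dB}{\operatorname{dist}_B}
\newcommand{\ad}{\operatorname{ad}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Young measure relaxation gaps in the ball:\\
a short proof for $d\ge5$ and a correction for $d=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
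A theorem of Augier, Korda and Rios-Zertuche states that, for every $d\ge4$,
confining a suitable equiregular rank two sub-Riemannian system to the closed
unit ball of $\R^d$ can create a Young measure relaxation gap. We prove the full
statement for $d\ge5$ with an explicit example, in which the gap follows from a
single differential inequality. For $d=4$ the same proof works with a system that
is bracket generating but not equiregular. This concession is necessary, because
the original statement is false for $d=4$: under its bracket condition, no smooth
Lagrangian has a gap when the controls range in $[-1,1]^2$, the initial point is
interior and the target is open.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Main question}

Can a smooth state constraint create a relaxation gap for a controllable system?
We consider this question for systems
\[
  \gamma'=f(\gamma,u)=u_1f_1(\gamma)+u_2f_2(\gamma),
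\]
where $f_1,f_2$ are smooth ($C^\infty$) vector fields on $\R^d$. An absolutely
continuous solution $\gamma$ is a \emph{trajectory}, and $u$ is its
\emph{control}.

Fix a time $T>0$, an initial point $\xin$, a control set $U\subseteq\R^2$ and a
Lagrangian density $L(x,u)$. Given a state constraint $K\subseteq\R^d$ and a
target $X$, the classical problem is
\begin{equation}\label{eq:Mc}
  \Mc(K,X)=\inf\int_0^T L(\gamma(t),u(t))\,dt .
\end{equation}
Its \emph{contenders} are the measurable $u\colon[0,T]\to U$ whose trajectory
from $\xin$ stays in $K$ and ends in $X$. The relaxed problem is
\begin{equation}\label{eq:My}
  \My(K,X)=\inf\int_0^T\!\!\int_U L(\gamma(t),u)\,d\nu_t(u)\,dt .
\end{equation}
Here the contenders are \emph{Young measures}, that is, measurable families
$(\nu_t)$ of probability measures on $U$ with finite first moments. The curve
$\gamma$ solves $\gamma'(t)=\int_Uf(\gamma(t),u)\,d\nu_t(u)$ and obeys the same
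constraints. Dirac masses give $\My\le\Mc$, and a strict inequality is called a
\emph{relaxation gap}.

Under standard regularity assumptions, gaps are excluded by convexity \cite{V93},
or, for open targets, by an inward pointing condition at the boundary
\cite{FR,AKR2}. Gaps caused by endpoint constraints are studied in \cite{PV}.
Augier, Korda and Rios-Zertuche \cite{AKR} looked for a gap caused by the state
constraint alone, in the following setting. Write $B$ for the open unit ball of
$\R^d$, $\Us=[-1,1]^2$, and $\ad_{f_1}g=[f_1,g]$.
\begin{enumerate}[label=P\arabic*.,ref=P\arabic*]
\item\label{P1} The fields $f_1$ and $\ad_{f_1}^kf_2$, $0\le k\le d-2$, span
  $\R^d$ at every point.
\item\label{P2} The state constraint is $\overline B$, and $\xin\in B$.
\item\label{P3} For some open set $V$ meeting $B$, every nonempty
  $X\subseteq V\cap\overline B$ may serve as the target.
\end{enumerate}
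Their main result, \cite[Th.~1]{AKR}, asserts that for every $d\ge4$ and every
$U\supseteq\Us$ there are data satisfying \ref{P1}--\ref{P3}, with $L$ smooth,
for which
\[
  \Mc(\overline B,X)>\My(\overline B,X)
  \qquad\text{and}\qquad
  \Mc(\R^d,X)=\My(\R^d,X).
\]

\subsection{Main contributions}

\subsubsection{A gap in a Lagrange problem}

\begin{theorem}[An explicit gap]\label{thm:gap}
Let $d\ge4$, $T=2$ and
\begin{equation}\label{eq:L}
  L(u)=(u_1^2-1)^2+(u_2^2-1)^2 .
\end{equation}
There are smooth vector fields $f_1,f_2$ on $\R^d$, a point $\xin\in B$ and a
nonempty open set $V\subset B$ such that, for every set
$\Us\subseteq U\subseteq\R^2$ and every nonempty $X\subseteq V$,
\begin{gather}
  \My(\overline B,X)=0,\qquad \tfrac12\le\Mc(\overline B,X)\le4,\label{eq:gap}\\
  \Mc(\R^d,X)=\My(\R^d,X)=0.\label{eq:nogap}
\end{gather}
If $d\ge5$, the fields satisfy \ref{P1} and define an equiregular structure.
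If $d=4$, they satisfy \ref{P1} only with the range $0\le k\le2$ replaced by
$0\le k\le3$.
\end{theorem}

For $d\ge5$ this contains \cite[Th.~1]{AKR}. The proof is in
Sections~\ref{sec:setting} and~\ref{sec:proof}.

\subsubsection{The case of dimension four}

For $d=4$, Theorem~\ref{thm:gap} falls short of the statement in \cite{AKR} by one
bracket. The next result shows that the original statement is false in that
dimension, since \ref{P3} allows the target $X=V\cap\overline B$.

\begin{theorem}[No gap under \ref{P1} in dimension four]\label{thm:four}
Let $d=4$, $U=\Us$ and $\xin\in B$, and let $f_1,f_2$ be smooth vector fields
satisfying \ref{P1}. For every $T>0$, every smooth $L$ on $\R^4\times\Us$ and
every open $V\subseteq\R^4$,
\[
  \Mc(\overline B,V\cap\overline B)=\My(\overline B,V\cap\overline B).
\]
\end{theorem}

This is proved in Section~\ref{sec:four}, which is not needed for
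Theorem~\ref{thm:gap}.

\subsection{Ideas and organization of the paper}

\paragraph{The mechanism.}
We take three ingredients from \cite{AKR}: vector fields of Goursat type, a cost
with four wells, and a domain that spirals around a line in its boundary, so that
trajectories avoiding the line must pay for turning. In \cite{AKR} that line is an
integral curve of $f_1$. We use an integral curve of $f_2$ instead. If $w$ is the
complex coordinate in the plane of the spiral, the dynamics then gives
$|w'|\lesssim x_1^2|u_2|$, and the roundness of the domain gives
$x_1^2\lesssim|w|$. Hence
\[
  |w'|\le3|u_2|\,|w| .
\]
This says that a trajectory inside the spiral can neither enter nor leave the
line, and it also bounds the angular speed. Both ways of crossing the spiral are
therefore expensive. The argument needs none of the ball-box estimates, polygonal
approximations, a priori bounds, auxiliary problems or mollifications of
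\cite{AKR}.

\paragraph{Relation to earlier work.}
We know of no proof of \cite[Th.~1]{AKR} other than the one proposed there. It
counts the turns of curves that avoid the line only at almost every time. The
angle of such a curve may jump when it touches the line, and we could not justify
the count at those times. Our line is an abnormal curve, and its quadratic
behaviour $w'=O(x_1^2)$ is familiar from the work of Montgomery \cite{Mon} and
Bryant--Hsu \cite{BH}.

The proof of Theorem~\ref{thm:four} alternates short inward corrections with the
reference control, a scheme going back to Soner \cite{Son}. A related use of the
bracket $[f_1,f_2]$ to enter the domain appears in \cite{CKR}. Access to
characteristic boundary points by horizontal curves is studied in \cite{BM,MM}.

\paragraph{Organization.}
Section~\ref{sec:setting} defines the example, and Section~\ref{sec:proof} proves
Theorem~\ref{thm:gap} and records two variations. Section~\ref{sec:four} proves
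Theorem~\ref{thm:four}.

\section{General setting}\label{sec:setting}

\subsection{Two classical facts}

\begin{enumerate}
\item[(C)] \emph{Chow--Rashevskii theorem} \cite[Th.~3.31]{ABB}. Let $f_1,f_2$ be
bracket generating, $O$ open, $y\in O$ and $\eps>0$. Every point close enough to
$y$ can be joined to $y$, in either direction, by a trajectory in $O$ of duration
$\eps$ with control in $\Us$.
\item[(R)] \emph{Relaxation theorem, without constraints} \cite[\S2.7]{Vbook}.
Consider a Young measure on a compact control set, with trajectory $\gamma$ on a
compact time interval. There are ordinary controls with values in that set whose
trajectories start at the same point and converge uniformly to $\gamma$. For a
given smooth $L$, their costs can be made to converge to the relaxed cost (apply
the theorem to the field $(f,L)$).
\end{enumerate}

\subsection{The vector fields}

Let $e_1,\dots,e_d$ be the standard basis. Put $f_1=e_1$ and
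\[
  f_2(x)=\begin{cases}
    (0,1,x_1,x_1^2,\dots,x_1^{d-2}),& d\ge5,\\
    (0,1,x_1^2,x_1^3),& d=4.
  \end{cases}
\]
Then $\ad_{f_1}^kf_2=\partial_{x_1}^kf_2$. For $d\ge5$, the fields in \ref{P1}
form a triangular matrix with diagonal $1,1,1!,\dots,(d-2)!$, so \ref{P1} holds.
The fields $\partial_{x_1}^kf_2$ commute with one another, so each further order
of brackets adds exactly one dimension and the structure is equiregular. For
$d=4$, the fields $f_1,f_2,\partial_{x_1}^2f_2,\partial_{x_1}^3f_2$ span $\R^4$
everywhere.

Identify the last two coordinates with $w=x_{d-1}+ix_d\in\mathbb C$. Along any
trajectory,
\begin{equation}\label{eq:dyn}
  x_1'=u_1,\qquad x_2'=u_2,\qquad w'=x_1^m(1+ix_1)\,u_2,
\end{equation}
where $m=\max(d-3,2)\ge2$.

\subsection{The domain}

Fix a smooth $\chi\colon\R\to[0,1]$ with $\chi(s)=1$ for $|s|\le\frac12$ and
$\chi(s)=0$ for $|s|\ge\frac23$. Let
\[
  c(s)=\chi(s)\sqrt{1-s^2}\;e^{20is}
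\]
for $|s|<1$, and $c(s)=0$ otherwise. Define
\[
  \Phi(x)=\bigl(x_1,\dots,x_{d-2},\,w-c(x_2)\bigr),\qquad \Omega=\Phi^{-1}(B).
\]
The shear $\Phi$ is a diffeomorphism of $\R^d$, and it is the identity where
$|x_2|\ge\frac23$. Pushing $f_1,f_2$ forward by $\Phi$ preserves brackets,
controls and the cost \eqref{eq:L}. It therefore suffices to prove
Theorem~\ref{thm:gap} with $\Omega$ in place of $B$.

We need two properties of $\Omega$. First, the segment $\{se_2:|s|\le1\}$ lies in
$\overline\Omega$, because $|\Phi(se_2)|^2=s^2+\chi(s)^2(1-s^2)\le1$. Second, let
$x\in\overline\Omega$ with $|x_2|\le\frac12$. Expanding
$x_1^2+x_2^2+|w-c(x_2)|^2\le1$ and using $|c(x_2)|^2=1-x_2^2$, we get
\begin{equation}\label{eq:round}
  x_1^2+|w|^2\le2\sqrt{1-x_2^2}\;\Re\bigl(we^{-20ix_2}\bigr)\le2|w| .
\end{equation}

\subsection{Initial and target sets}

Let $\xin=-\frac34e_2$ and $\xout=\frac34e_2$; both lie in $\Omega$. The open set
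$O=B\cap\{x_2>\frac23\}\subset\Omega$ contains $\xout$. By (C), there is an open
neighborhood $V\subset O$ of $\xout$ all of whose points are reached from $\xout$
in time $\frac14$, within $O$, with controls in $\Us$.

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:proof}

\subsection{The cost of crossing the spiral}

\begin{proposition}\label{prop:cross}
Let $x\colon I=[t_0,t_1]\to\overline\Omega$ be a trajectory with control
$u\colon I\to\R^2$. Suppose that $t_1-t_0\le2$ and
$x_2(t_0)=-\frac12\le x_2(t)\le\frac12=x_2(t_1)$ for $t\in I$. Then
$J=\int_IL(u)\,dt\ge\frac12$.
\end{proposition}

\begin{proof}
Since $|x_1|\le1$ on $\overline\Omega$, \eqref{eq:dyn} and \eqref{eq:round} give
\begin{equation}\label{eq:key}
  |w'|\le\sqrt2\,x_1^2\,|u_2|\le3|u_2|\,|w|\qquad\text{a.e.\ on }I .
\end{equation}
Note that $u_2=x_2'$ is integrable, and that
\begin{equation}\label{eq:elem}
  |u_2|\le2+(u_2^2-1)^2 ,
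\end{equation}
as one sees by treating $|u_2|\le2$ and $|u_2|>2$ separately.

\emph{Case 1: $w$ vanishes somewhere on $I$.} By \eqref{eq:key} and Gr\"onwall's
lemma, applied forward and backward in time, $w\equiv0$ on $I$. Then $x_1\equiv0$
by \eqref{eq:round}, so $u_1=0$ a.e. By \eqref{eq:elem},
$L(u)=1+(u_2^2-1)^2\ge\frac12|u_2|$. Therefore
$J\ge\frac12\int_Iu_2\,dt=\frac12$.

\emph{Case 2: $w$ does not vanish on $I$.} By \eqref{eq:round}, $we^{-20ix_2}$ has
positive real part. Thus $w$ has an absolutely continuous argument $\theta$ with
$|\theta-20x_2|<\pi/2$, and $|\theta'|\le|w'|/|w|\le3|u_2|$ by \eqref{eq:key}.
Using \eqref{eq:elem},
\[
  20-\pi\le\theta(t_1)-\theta(t_0)\le3\int_I|u_2|\,dt\le3(4+J).
\]
Therefore $J\ge(8-\pi)/3>\frac12$.
\end{proof}

\subsection{The four optimal values}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Every contender for $\Mc(\overline\Omega,X)$ goes from $x_2=-\frac34$ to
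$x_2>\frac23$, so it has an arc as in Proposition~\ref{prop:cross}. Since
$L\ge0$, we get $\Mc(\overline\Omega,X)\ge\frac12$.

Now fix $y\in X$. Go from $\xin$ to $\xout$ along the $x_2$-axis with control
$(0,1)$, which takes time $\frac32$. Go from $\xout$ to $y$ within $O$ in time
$\frac14$, and rest at $y$ until time $2$. This is a trajectory $\eta$ in
$\overline\Omega$ with a control $\bar u\colon[0,2]\to\Us$. As $L\le2$ on $\Us$,
we get $\Mc(\overline\Omega,X)\le4$.

On the set of corners $\Uc=\{-1,1\}^2$, where $L=0$, consider the Young measure
\[
  \nu_t=\sum_{a\in\Uc}
  \frac{(1+a_1\bar u_1(t))(1+a_2\bar u_2(t))}{4}\;\delta_a .
\]
Its barycenter is $\bar u(t)$ and $f$ is linear in $u$, so its trajectory is
$\eta$. Its cost is zero. Hence $\My(\overline\Omega,X)=\My(\R^d,X)=0$.

Finally, let $0<\eps\le\frac14$, so that $\eta(2-\eps)=y$. By (R), controls
$[0,2-\eps]\to\Uc$ steer $\xin$ arbitrarily close to $y$, and they have zero cost.
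By (C), we can then reach $y$ exactly in the remaining time $\eps$, at a cost of at
most $2\eps$. Hence $\Mc(\R^d,X)=0$.
\end{proof}

\subsection{Two variations}

\begin{remark}[Prescribed targets, or no terminal constraint]
Replace $L$ by $L(u)+\psi(x_2)(1-u_2)^2$, where $\psi\ge0$ is smooth, $\psi=1$ on
$(-\infty,\frac12]$ and $\psi=0$ on $[\frac23,\infty)$. Let $X\subseteq\R^d$ be
any set meeting $V$, for instance $X=\R^d$, and take $y\in X\cap V$.

The measure $(\nu_t)$ still has zero cost, since it is carried by $\{u_2=1\}$ until
$\eta$ reaches $\xout$. By (R) and (C), $\Mc(\R^d,X)=0$ as before. A contender in
$\overline\Omega$ that reaches $x_2=\frac12$ costs at least $\frac12$ by
Proposition~\ref{prop:cross}. One that does not has
$\int_0^2(1-u_2)\,dt\ge\frac34$, and so costs at least $\frac9{32}$ by the
Cauchy--Schwarz inequality. Thus the gap persists.

Any nonempty $X\subseteq B$ given in advance is covered as well: transport the
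example by a diffeomorphism of $\R^d$ that preserves $B$ and sends $\xout$ into
$X$.
\end{remark}

\begin{remark}[Failure of the Filippov--Wa\.zewski approximation]
Take $U=\Uc$. All controls then have zero cost, so by
Proposition~\ref{prop:cross} no ordinary trajectory in $\overline\Omega$ crosses
the slab $|x_2|\le\frac12$ within time $2$. Consequently, every ordinary
trajectory $[0,2]\to\overline\Omega$ is at uniform distance at least $\frac14$
from the relaxed trajectory $\eta$ ending at $y=\xout$.
\end{remark}

\section{Dimension four and proof of Theorem~\ref{thm:four}}\label{sec:four}

In this section $f_1,f_2$ are any smooth fields on $\R^4$ satisfying \ref{P1}, and
all controls take values in $\Us$. Thus $f_1$, $f_2$, $f_3=[f_1,f_2]$ and
$f_4=[f_1,f_3]$ form a frame. We use the ball-box theorem in the following form.

\begin{enumerate}
\item[(BB)] \cite[Ch.~1, \S4]{NSW} There are $C,\rho_0>0$ with the following
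property. Suppose that $\sigma\colon[0,1]\to\overline B$ satisfies
$\sigma'=\sum_ja_j(t)f_j(\sigma)$ with $|a_1|,|a_2|\le\rho$, $|a_3|\le\rho^2$ and
$|a_4|\le\rho^3$, where $0<\rho\le\rho_0$. Then a trajectory in $\R^4$ of duration
at most $C\rho$ joins $\sigma(0)$ to $\sigma(1)$.
\end{enumerate}

Let $\dB(x,y)$ be the infimum of the durations of trajectories from $x$ to $y$
inside the \emph{open} ball $B$. It is symmetric and satisfies the triangle
inequality. By (C), it tends to $0$ when $x$ and $y$ tend to the same point of $B$.

Let $E_p$ be the span of $f_1(p),f_2(p),f_3(p)$. A point $p\in\partial B$ is
\emph{characteristic} if $f_1(p),f_2(p)\in p^\perp$. An \emph{inner family} at
$p\in\overline B$, with \emph{velocity} $v$, is a family of points
\[
  q_\eps=p+\eps v+O(\eps^2)\quad(\eps\searrow0),
  \qquad\text{where } |p|<1\text{ or }\langle p,v\rangle<0 .
\]
For example, $(1-\lambda\eps)p$ is an inner family for every $\lambda>0$; we call
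it \emph{radial}. We will show that radial families can follow any trajectory in
$\overline B$ for a fixed time, and that any inner family can be brought back to a
radial one in negligible time.

\subsection{Following a trajectory from the inside}

\begin{lemma}\label{lem:follow}
Let $q_\eps$ be an inner family at $p$. There is $\tau_0>0$ such that the following
holds for every trajectory $\sigma\colon[0,\tau]\to\overline B$ with $\sigma(0)=p$
and $\tau\le\tau_0$. For small $\eps$, the trajectory $\sigma_\eps$ that starts at
$q_\eps$ and has the same control stays in $B$, and $\sigma_\eps(\tau)$ is an inner
family at $\sigma(\tau)$. A single $\tau_0$ works for all radial families at all
points of $\overline B$.
\end{lemma}

\begin{proof}
Let $v$ be the velocity of $q_\eps$. Uniformly in $t$ we have
$\sigma_\eps(t)=\sigma(t)+\eps v(t)+O(\eps^2)$, where $v(t)$ solves the linearized
equation with $v(0)=v$. There is $C\ge1$, depending only on $f_1,f_2$, such that
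for $t\le1$,
\[
  |\sigma(t)-p|\le Ct,\qquad
  |\langle\sigma(t),v(t)\rangle-\langle p,v\rangle|\le Ct|v| .
\]
If $C\tau<1-|p|$, then $\sigma$ stays in $B$ and the claim is clear. If
$C\tau|v|<-\langle p,v\rangle$, then $\langle\sigma(t),v(t)\rangle<0$ on
$[0,\tau]$, and the claim follows from
$|\sigma_\eps(t)|^2=|\sigma(t)|^2+2\eps\langle\sigma(t),v(t)\rangle+O(\eps^2)$.
One of these two conditions holds for small $\tau$. When $v=-\lambda p$, the
second reads $C\tau<|p|$, so one of them holds whenever $C\tau<\frac12$.
\end{proof}

\subsection{Moving between inner families}

\begin{lemma}\label{lem:slide}
Let $p\in\partial B$ be characteristic. Let $q_\eps,\tilde q_\eps$ be inner
families at $p$ whose velocities differ by an element of $E_p$. Then
$\dB(q_\eps,\tilde q_\eps)=O(\sqrt\eps)$.
\end{lemma}

\begin{proof}
For small $\eps$, the segment from $q_\eps$ to $\tilde q_\eps$ lies within
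$O(\eps)$ of $p$. By convexity it also lies in $\{|x|^2\le1-\kappa\eps\}$, for some
fixed $\kappa>0$. At each point $x$ of the segment, the vector
$\tilde q_\eps-q_\eps$ has coordinates $O(\eps),O(\eps),O(\eps),O(\eps^2)$ in the
frame $f_1(x),\dots,f_4(x)$.

Cut the segment into $N\le1/\eps$ equal pieces and put $\rho=\sqrt{\eps/N}$. Then
$\eps\le\rho$, $\eps/N=\rho^2$ and $\eps^2/N\le\rho^3$. By (BB), the ends of each
piece are joined by a trajectory of duration $O(\rho)$. This trajectory stays
within $O(\rho)$ of $p$. Since $p$ is characteristic,
$\langle x,f_i(x)\rangle=O(\rho)$ along it for $i=1,2$. So $|x|^2$ varies along it
by at most $C\rho^2=C\eps/N$, with $C$ independent of $\eps$ and $N$.

Fix $N>C/\kappa$. For small $\eps$, all $N$ trajectories then stay in $B$, and
their total duration is $O(\sqrt\eps)$.
\end{proof}

The next lemma is where it matters that $E_p$ is a hyperplane.

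\begin{lemma}\label{lem:reset}
For every inner family $q_\eps$ at $p\in\overline B$, there is a radial family
$\tilde q_\eps$ at $p$ with $\dB(q_\eps,\tilde q_\eps)\to0$.
\end{lemma}

\begin{proof}
If $p\in B$, this follows from (C). Let $p\in\partial B$, let $v$ be the velocity
of $q_\eps$, and take $\tilde q_\eps=(1-\lambda\eps)p$ with
$\lambda=-\langle p,v\rangle>0$. The two velocities differ by an element of
$p^\perp$. If $E_p=p^\perp$, we conclude by Lemma~\ref{lem:slide}.

Suppose that $E_p\ne p^\perp$. We claim that some trajectory $\sigma$ has
$\sigma(0)=p$ and $\sigma(t)\in B$ for small $t>0$. If $p$ is not characteristic,
follow one of $\pm f_1,\pm f_2$. If $p$ is characteristic, then
$f_3(p)\notin p^\perp$, so one of the vectors $z=\pm f_3(p)$ has
$\langle p,z\rangle<0$. Lemma~\ref{lem:slide}, applied to $p+\eps z$ and
$p+2\eps z$, gives
\[
  \dB\bigl(p+2^{-k}z,\;p+2^{-k+1}z\bigr)=O(2^{-k/2}).
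\]
These times are summable. Concatenating the corresponding trajectories for all
large $k$ gives $\sigma$.

By Lemma~\ref{lem:follow}, for any small $\tau>0$, both $q_\eps$ and
$\tilde q_\eps$ can follow the control of $\sigma$ for time $\tau$ without leaving
$B$. Both endpoints tend to $\sigma(\tau)\in B$. By (C),
$\limsup_{\eps\searrow0}\dB(q_\eps,\tilde q_\eps)\le2\tau$. Let $\tau\searrow0$.
\end{proof}

\subsection{Absence of a gap}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $(\nu_t)$ be a contender for $\My(\overline B,V\cap\overline B)$, with
trajectory $\gamma$ and cost $J$. It suffices to show that
$\Mc(\overline B,V\cap\overline B)\le J$. The barycenters of the $\nu_t$ lie in
$\Us$ and form a control for $\gamma$. Choose $0=t_0<\dots<t_n=T$ with steps at
most the time $\tau_0$ that Lemma~\ref{lem:follow} provides for radial families.

Start from the constant family $\xin$, which is inner because $\xin\in B$. Suppose
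that we have arrived at an inner family at $\gamma(t_j)$, $j<n$. By
Lemma~\ref{lem:reset}, we can move inside $B$ to a radial family at $\gamma(t_j)$
in time $o(1)$. From there, apply $(\nu_t)_{t\in[t_j,t_{j+1}]}$. By
Lemma~\ref{lem:follow}, we stay in $B$, remain within $O(\eps)$ of the
corresponding arc of $\gamma$, and arrive at an inner family at $\gamma(t_{j+1})$.

After $n$ steps we have a Young measure of duration $T+o(1)$, and at least $T$,
whose trajectory stays in $B$. Stop it at time $T$. Since $f$ and $L$ are
uniformly continuous and bounded on $\overline B\times\Us$, its endpoint tends to
$\gamma(T)\in V$ and its cost tends to $J$ as $\eps\searrow0$.

For small $\eps$, this trajectory is a compact subset of $B$ and ends in the open
set $V$. The ordinary controls given by (R) are therefore eventually contenders
for $\Mc(\overline B,V\cap\overline B)$. Hence
$\Mc(\overline B,V\cap\overline B)\le J$.
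\end{proof}

\begin{thebibliography}{99}

\bibitem{ABB} A.~Agrachev, D.~Barilari and U.~Boscain, \emph{A comprehensive
introduction to sub-Riemannian geometry}, Cambridge University Press, 2020.

\bibitem{AKR} N.~Augier, M.~Korda and R.~Rios-Zertuche, \emph{Young measure
relaxation gaps for controllable systems with smooth state constraints},
arXiv:2503.13776, 2025.

\bibitem{AKR2} N.~Augier, M.~Korda and R.~Rios-Zertuche, \emph{Sufficient
conditions for the absence of relaxation gaps in state-constrained optimal
control}, arXiv:2503.13780, 2025.

\bibitem{BM} Z.~M.~Balogh and R.~Monti, \emph{Accessible domains in the Heisenberg
group}, Proc. Amer. Math. Soc. 132 (2004), 97--106.

\bibitem{BH} R.~L.~Bryant and L.~Hsu, \emph{Rigidity of integral curves of rank 2
distributions}, Invent. Math. 114 (1993), 435--461.

\bibitem{CKR} G.~Colombo, N.~T.~Khalil and F.~Rampazzo, \emph{State constraints,
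higher order inward pointing conditions, and neighboring feasible trajectories},
SIAM J. Control Optim. 60 (2022), 3326--3357.

\bibitem{FR} H.~Frankowska and F.~Rampazzo, \emph{Filippov's and
Filippov--Wa\.zewski's theorems on closed domains}, J. Differential Equations 161
(2000), 449--478.

\bibitem{Mon} R.~Montgomery, \emph{Abnormal minimizers}, SIAM J. Control Optim. 32
(1994), 1605--1620.

\bibitem{MM} R.~Monti and D.~Morbidelli, \emph{Regular domains in homogeneous
groups}, Trans. Amer. Math. Soc. 357 (2005), 2975--3011.

\bibitem{NSW} A.~Nagel, E.~M.~Stein and S.~Wainger, \emph{Balls and metrics defined
by vector fields I: Basic properties}, Acta Math. 155 (1985), 103--147.

\bibitem{PV} M.~Palladino and R.~B.~Vinter, \emph{Minimizers that are not also
relaxed minimizers}, SIAM J. Control Optim. 52 (2014), 2164--2179.

\bibitem{Son} H.~M.~Soner, \emph{Optimal control with state-space constraint I},
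SIAM J. Control Optim. 24 (1986), 552--561.

\bibitem{V93} R.~Vinter, \emph{Convex duality and nonlinear optimal control}, SIAM
J. Control Optim. 31 (1993), 518--538.

\bibitem{Vbook} R.~Vinter, \emph{Optimal control}, Birkh\"auser, Boston, 2000.

\end{thebibliography}
\end{document}
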